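\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lin}{\mathbb{L}}
\newcommand{\Mesh}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\diam}{\operatorname{diam}}

\title{The Cost of Universal Incidence Networks on Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse equivariant layers make deep learning on meshes affordable, but the usual way to make them universal is to store features on all pairs of faces. We determine how much sparsity universality permits. We allow networks built from pooling, broadcasting, products and data-dependent masks on tensors of any order. On meshes of size $n$, the optimal cost of a universal network of this kind is $n^{3/2}$, up to logarithmic factors. The lower bound already holds for estimating the diameter of a triangulated torus, and it forces quadratic cost when the layers have linear size. The upper bound is attained by an exactly equivariant network with random weights, which succeeds with high probability on each triangulated manifold or polytope, of any genus and dimension. Among fixed closed orientable surfaces, the torus is the only one on which almost linear cost is impossible.
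\end{abstract}

\section{Introduction}

A mesh or a polytope is naturally stored as a sparse incidence tensor, and a model for such data should not depend on how the nodes are numbered. The incidence networks of Albooyeh, Bertolini and Ravanbakhsh \cite{abr} respect both facts. Their layers are equivariant to permutations of the nodes and, after a sparsity mask, take time linear in the size of the mesh. The same is true of the simplicial message passing networks that came later \cite{bodnar}.

Message passing is not universal: it cannot even compute the diameter of a mesh \cite{eitan}. One can regain universality by storing features on all pairs, at a cost that is at least quadratic. There are many options between these extremes. A network can rewire the mesh, multiply sparse tensors, keep selected tuples of high order, learn its masks, or use more layers. We ask whether any combination of these gives a universal equivariant model of nearly linear cost, and if not, what the best cost is.

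We show that the optimal exponent is $3/2$. The obstruction is a flat torus with a prime number of nodes. For an equivariant network, finding the shape of such a torus amounts to computing a discrete logarithm using only group operations and equality tests. This yields an unconditional lower bound, whatever the features and nonlinearities are. It also yields a trade-off: if every layer has size at most $M$, then the total cost is $\Omega(n^3/M)$.

We then show that no mesh is substantially harder than these tori. Our network follows about $\sqrt n$ shared random routes from every position in the mesh and records which routes meet. A first round of this procedure finds the orbits of the automorphism group. A second round finds the group itself, and the way the orbits are glued together. The result determines the mesh. Table~\ref{tab:results} summarizes the bounds.

\begin{table}[ht]
\centering
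\begin{tabular}{lll}
\toprule
Inputs & Cost & Where \\
\midrule
All meshes & $\widetilde\Theta(n^{3/2})$ & \ref{cor:lower}, \ref{th:upper}\\
All meshes, layer size $M\in[n^{1+\varepsilon},n^{3/2}]$ & $\widetilde\Theta(n^{3}/M)$ & \ref{cor:lower}, \ref{th:upper}\\
Triangulated tori & $\widetilde\Theta(n^{3/2})$ & \ref{cor:lower}, \ref{th:upper}\\
Triangulated orientable surfaces of fixed genus $g\ne1$ & $n^{1+o(1)}$ & \ref{th:genus}\\
$4$-regular graphs (connectivity alone) & $\Omega(n^2/\log n)$ & \ref{prop:butterfly}\\
\bottomrule
\end{tabular}
\caption{The cost of universality for exactly equivariant networks on inputs of size at most $n$. Both upper and lower bounds allow random weights and a small probability of error. A tilde hides powers of $\log n$.}
\label{tab:results}
\end{table}

\section{Related Works}

\paragraph{\textsc{Graph and Topological Learning.}}
Dense equivariant tensor networks \cite{maron18,maron19} and their sparse variants \cite{abr,morris} are usually compared through the Weisfeiler--Leman hierarchy or through tensor languages \cite{geerts}. The resource measured there is the order of the tensors. It must be unbounded on general graphs \cite{cfi}, and is bounded on each surface \cite{grohekiefer}; planar graphs have Weisfeiler--Leman dimension two \cite{garcia}. We measure the number of stored entries instead.

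The closest work is that of Eitan et al.\ \cite{eitan}. They use coverings to show the limitations of higher-order message passing, and overcome these with features on pairs and longer tuples of cells. Their lower bounds, like those of Loukas \cite{loukas}, concern communication along the input structure. Ours apply to networks that build new long-range connections. Other routes to expressiveness are to mark every node in turn \cite{bevilacqua}, to break symmetry with random node features \cite{abboud}, or to preprocess planar inputs \cite{plane}.

\paragraph{\textsc{Symmetric Computation and Isomorphism.}}
Our networks make no arbitrary choices, in the spirit of choiceless computation \cite{bgs,deepwl}. Without this restriction, isomorphism of maps on a fixed surface takes linear time \cite{kmnz}, so the difficulty of the torus is due to equivariance. For unrestricted genus, Brodnik, Malni\v{c} and Po\v{z}ar \cite{bmp} give an $O(n^2/\log n)$ algorithm.

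\paragraph{\textsc{Techniques.}}
Our lower bound adapts the symbolic argument of Nechaev \cite{nechaev} and Shoup \cite{shoup} for generic discrete logarithms. The relevant version is Maurer's model \cite{maurer}, in which group elements can be compared but have no labels; see also Zhandry \cite{zhandry}. The collision search is a form of the baby-step giant-step method \cite{shanks}. To produce random routes we alternate between powering and sparsifying a graph, an idea from \cite{rv,ps}, and finish by sampling as in \cite{ar}. The treatment of fixed surfaces uses the covering argument behind Delaney--Dress symbols \cite{dress}.

\section{Surfaces}\label{sec:surfaces}

We first define the networks and study them on triangulated surfaces. General meshes follow in Section~\ref{sec:meshes}.

\subsection{Sparse Tensors and Layers}

Let $V$ be a finite set of nodes. A \emph{sparse tensor} $\X$ of order $k$ assigns a feature to each tuple in a subset of $V^k$, called its support. Features may lie in any set, so there is no limit on channels or precision. The \emph{size} of $\X$ is the number of indices it stores, namely $k$ times the number of tuples in its support. A tensor of order zero is a \emph{global feature}.

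\begin{definition}[Layers]\label{def:layers}
A layer is one of the following operations. Here $x,y,z$ are possibly empty tuples of indices, which may occupy any positions.
\begin{itemize}
\item \emph{Map:} $\Y_x=\phi(\X_x,e(x))$, where $e(x)$ records which indices of $x$ are equal. The function $\phi$ is arbitrary and may delete the entry.
\item \emph{Reindex:} permute or duplicate indices.
\item \emph{Pool:} $\Y_x$ is the multiset of all defined entries $\X_{x,y}$, if there are any.
\item \emph{Merge:} $\Y_x=(\X_x,\X'_x)$ on the union of the supports, with a blank for a missing entry.
\item \emph{Join:} $\Y_{x,y,z}=(\X_{x,y},\X'_{y,z})$ wherever both entries are defined.
\end{itemize}
\end{definition}

\begin{definition}[Networks and cost]
A \emph{network} is a sequence of $L$ layers, each applied to input tensors or to outputs of earlier layers. On a given input, the size $M_i$ of layer $i$ is the total size of the tensors it reads and writes. The \emph{cost} is $C=\sum_i M_i$. A \emph{random network} is a probability distribution on networks.
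\end{definition}

Every layer commutes with permutations of $V$. The randomness of a random network lies in its weights, which all nodes share, so every draw is exactly equivariant.

\begin{example}
Broadcasting onto a mask is a join with the mask, and dense broadcasting is a join with the vector of all nodes. Hence the masked pooling-and-broadcasting layers of \cite{abr} are networks of linear cost, as are the layers of simplicial message passing. A sparse matrix product is a join followed by pooling and a map. Attention on a set of candidate pairs, followed by deletion of the pairs with low scores, consists of joins, pooling and maps.
\end{example}

A \emph{target} assigns a value to each input, or to each face of each input, in a way that is preserved by isomorphisms. A random network \emph{computes it with error $\delta$} if, on each input, all outputs are correct with probability at least $1-\delta$. The cost of universality on a class of inputs is the worst-case cost needed to compute every target on that class with error $1/3$.

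\subsection{Flat Tori}

Let $p\ge7$ be prime and let $\alpha\in\Z_p\setminus\{0,1,-1,-2,-1/2\}$. The torus $T_\alpha$ has nodes $\Z_p$ and triangles
\[
\{z,\;z+1,\;z+1+\alpha\},\qquad \{z,\;z+\alpha,\;z+1+\alpha\}\qquad(z\in\Z_p).
\]
It is the quotient of the triangular grid on $\Z^2$ by the lattice
\[
\Lambda_\alpha=\{(x,y): x+\alpha y\equiv0 \pmod p\}.
\]
The restriction on $\alpha$ makes the six steps $\pm1,\pm\alpha,\pm(1+\alpha)$ distinct and nonzero, so $T_\alpha$ is a simplicial complex. The input consists of its tensors of nodes, directed edges and directed triangles. The results below also hold if the faces, or the flags of Section~\ref{sec:flags}, are used as nodes, with their incidence or adjacency matrices as input.

\begin{mdframed}
\begin{theorem}\label{th:lower}
Suppose that a network satisfies $\sum_i M_i^2\le Qp^2$ on every $T_\alpha$. Then its global features are the same for all but at most $Q$ of the $p-5$ values of $\alpha$.
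\end{theorem}

\begin{corollary}\label{cor:lower}
Fix $\kappa\ge1$. Consider the task of computing the isomorphism type of $T_\alpha$, or the task of returning a number between $\diam T_\alpha$ and $\kappa\diam T_\alpha$. A random network that solves either task with error $1/3$ has $\sum_iM_i^2=\Omega(p^3)$ for some draw and some $\alpha$. In particular, with $M=\max_iM_i$,
\[
C=\Omega(p^{3/2}),\qquad CM=\Omega(p^3),\qquad LM^2=\Omega(p^3).
\]
\end{corollary}
\end{mdframed}

Both statements are proved in Appendix~\ref{app:lower}. A network with layers of linear size therefore needs linearly many layers and quadratic cost. By comparison, one breadth-first search from an arbitrarily chosen node estimates the diameter within a factor of two in linear time. The proof of Theorem~\ref{th:lower} also covers the graphs with steps $\pm1,\pm\alpha$, which form the circular skip link benchmark \cite{murphy}.

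\begin{example}[Baby steps and giant steps]\label{ex:bsgs}
Suppose that the six directions of $T_\alpha$ are labeled, and let $K=\lceil\sqrt p\,\rceil$. With $O(\log p)$ sparse products, build one matrix with feature $i$ at $(z,z+\alpha+i)$ and another with feature $j$ at $(z,z+jK)$, for $0\le i,j\le K$. Each has $O(p^{3/2})$ entries. Their supports intersect, and merging them reveals $\alpha=jK-i$.
\end{example}

\subsection{Other Surfaces}

Here and below, inputs of size at most $n$ may carry attributes of $O(\log n)$ bits, $n$ is sufficiently large, and $\log$ denotes the natural logarithm.

\begin{mdframed}
\begin{theorem}\label{th:genus}
Let $g\neq1$. Every target on triangulations of the closed orientable surface of genus $g$ with at most $n$ directed triangles is computed with error $e^{-\log^2n}$ by a random network with $\tO(1)$ layers and cost $(g+1)\,n^{1+o(1)}$.
\end{theorem}
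\end{mdframed}

The proof is in Appendix~\ref{app:genus}. The sphere is easy because it has no nontrivial connected coverings. A surface of genus $g\ge2$ is easy because only $O(g)$ positions on it can look alike to message passing. The torus has neither property.

\section{Meshes of Any Genus and Dimension}\label{sec:meshes}

We now extend Example~\ref{ex:bsgs} to arbitrary meshes. Such a mesh has no coordinates, its automorphism group is unknown, and positions that look alike locally need not be symmetric.

\subsection{Flags}\label{sec:flags}

A \emph{flag} is a chain of incident faces, one of each dimension. In a polytope or a closed triangulated manifold, replacing the face of a given dimension turns a flag into exactly one other flag. These moves determine the object, and we take them as the definition.

\begin{definition}[Mesh]
A \emph{mesh} $\Mesh$ consists of a set $V$ of flags, permutations $s_1,\dots,s_d$ that generate a transitive group on $V$, and an attribute $a(v)$ for each flag. An isomorphism is a bijection of flags that preserves attributes and commutes with each $s_l$. The input tensors are the vector of attributes and the matrix with feature $\{l: us_l=v\}$ at $(u,v)$, wherever this set is nonempty.
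\end{definition}

We consider meshes with at most $n$ flags and a given $d\le\log_2n$. The bound on $d$ is automatic for polytopes, since a polytope of rank $d$ has at least $2^d$ flags. Attributes and targets on faces are special cases of those on flags.

\begin{example}\label{ex:flags}
The flags of a triangulated surface are its directed triangles $(x,y,z)$. Here $s_1$ exchanges $x$ and $y$, $s_2$ exchanges $y$ and $z$, and $s_3$ replaces $z$ by the other node that forms a triangle with $x$ and $y$. All three are obtained from the triangle tensor at linear cost. A network on flags thus becomes a network on nodes, once each flag index is written as three node indices. The same applies to connected triangulated manifolds of any fixed dimension.
\end{example}

\subsection{Universal Networks}

\begin{mdframed}
\begin{theorem}\label{th:upper}
Let $1\le K\le\sqrt n$ be an integer. Every target on meshes with at most $n$ flags is computed with error $e^{-\log^2n}$ by a random network with
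\[
\tO(n/K^2)\text{ layers},\qquad\text{layer size }\tO(nK)+n^{1+o(1)},\qquad\text{cost }\tO(n^2/K).
\]
Its tensors have order at most three, and only its last layer depends on the target. In particular, $\tO(1)$ layers and cost $\tO(n^{3/2})$ suffice.
\end{theorem}
\end{mdframed}

The proof is in Appendices~\ref{app:blocks} and~\ref{app:upper}. The network has three stages.
\begin{enumerate}
\item It applies the same random words in $s_1,\dots,s_d$ to every flag and records which words have a common endpoint. Together with the attributes, this colors each flag by its orbit under $\G=\operatorname{Aut}(\Mesh)$.
\item It selects one orbit $R$ and links every flag to a flag of $R$. These links produce a Cayley graph of $\G$ on $R$.
\item It repeats the collision search in that Cayley graph. This identifies $\G$ and expresses each move $s_l$ in terms of the orbits and the generators of $\G$.
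\end{enumerate}

Three remarks help to interpret the theorem. First, these stages do not exploit unbounded features. On an ordinary computer they run in time $\tO(n^2/K)$, and they produce a color for each flag and a global code of $\tO(n)$ bits. Only the final read-out is an unrestricted function. It has a finite domain, so a multilayer perceptron can represent it, but we claim no bound on the size of that perceptron.

Second, the randomness can be fixed once the data are fixed. By averaging, for any distribution on meshes some single draw errs with probability at most $e^{-\log^2n}$. In particular, one draw is correct on all of any given dataset with fewer than $n^{\log n}$ meshes.

Third, if an arbitrary flag is marked in the input, cost $n^{1+o(1)}$ suffices on all meshes (Appendix~\ref{app:genus}). The worst-case price of exact equivariance is therefore a factor of $n^{1/2\pm o(1)}$.

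\subsection{Beyond Manifolds}

The construction relies on each move $s_l$ having a unique outcome, so that long products stay sparse. Bounded degree is not a substitute for this property.

\begin{mdframed}
\begin{proposition}\label{prop:butterfly}
For infinitely many $n$ there are a connected and a disconnected $4$-regular graph on $n$ nodes with the following property. Any network whose global features distinguish them has, on one of the two, a layer of size at least $n^2/(32\log_2n)$. This holds for any number of layers.
\end{proposition}
\end{mdframed}

The proof is in Appendix~\ref{app:butterfly}.

\section{Conclusion and Future Work}

Within the operations of Definition~\ref{def:layers}, exact equivariance, nearly linear cost and universality on meshes cannot be had together. The optimal cost is $n^{3/2}$ up to logarithmic factors, and smaller layers must be paid for with a proportionally larger cost.

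Our results have two limitations. The network of Theorem~\ref{th:upper} succeeds on each mesh with high probability, but we do not know whether one network of this cost can succeed on all meshes simultaneously. The lower bounds do not apply when nodes carry distinct identifiers, such as generic coordinates or random features, and we have not analyzed layers that create new nodes other than tuples of old ones. It would also be useful to learn whether training can discover the routes that we choose at random.

\begin{thebibliography}{99}\small
\bibitem{abboud} R.~Abboud, \.I.~Ceylan, M.~Grohe, T.~Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
\bibitem{abr} M.~Albooyeh, D.~Bertolini, S.~Ravanbakhsh. Incidence networks for geometric deep learning. arXiv:1905.11460.
\bibitem{ar} N.~Alon, Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms} 5, 1994.
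\bibitem{bevilacqua} B.~Bevilacqua et al. Equivariant subgraph aggregation networks. ICLR, 2022.
\bibitem{bgs} A.~Blass, Y.~Gurevich, S.~Shelah. Choiceless polynomial time. \emph{Ann. Pure Appl. Logic} 100, 1999.
\bibitem{bodnar} C.~Bodnar et al. Weisfeiler and Lehman go topological: message passing simplicial networks. ICML, 2021.
\bibitem{bmp} A.~Brodnik, A.~Malni\v{c}, R.~Po\v{z}ar. The simultaneous conjugacy problem in the symmetric group. arXiv:1907.07889.
\bibitem{cfi} J.-Y.~Cai, M.~F\"urer, N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.
\bibitem{plane} R.~Dimitrov, Z.~Zhao, R.~Abboud, \.I.~Ceylan. PlanE: representation learning over planar graphs. NeurIPS, 2023.
\bibitem{dress} A.~Dress. Presentations of discrete groups, acting on simply connected manifolds, in terms of parametrized systems of Coxeter matrices. \emph{Adv. Math.} 63, 1987.
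\bibitem{eitan} Y.~Eitan, Y.~Gelberg, G.~Bar-Shalom, F.~Frasca, M.~Bronstein, H.~Maron. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. ICLR, 2025.
\bibitem{garcia} A.~Garc\'ia, P.~Montealegre, M.~R\'ios-Wilson, J.~Valenzuela. The Weisfeiler--Leman dimension of planar graphs is two. arXiv:2612.02788.
\bibitem{geerts} F.~Geerts, J.~Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
\bibitem{grohekiefer} M.~Grohe, S.~Kiefer. A linear upper bound on the Weisfeiler--Leman dimension of graphs of bounded genus. ICALP, 2019.
\bibitem{deepwl} M.~Grohe, P.~Schweitzer, D.~Wiebking. Deep Weisfeiler Leman. SODA, 2021.
\bibitem{kmnz} K.~Kawarabayashi, B.~Mohar, R.~Nedela, P.~Zeman. Automorphism groups of maps in linear time. arXiv:2008.01616.
\bibitem{loukas} A.~Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
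\bibitem{maron18} H.~Maron, H.~Ben-Hamu, N.~Shamir, Y.~Lipman. Invariant and equivariant graph networks. ICLR, 2019.
\bibitem{maron19} H.~Maron, H.~Ben-Hamu, H.~Serviansky, Y.~Lipman. Provably powerful graph networks. NeurIPS, 2019.
\bibitem{maurer} U.~Maurer. Abstract models of computation in cryptography. Cryptography and Coding, 2005.
\bibitem{morris} C.~Morris, G.~Rattan, P.~Mutzel. Weisfeiler and Leman go sparse. NeurIPS, 2020.
\bibitem{murphy} R.~Murphy, B.~Srinivasan, V.~Rao, B.~Ribeiro. Relational pooling for graph representations. ICML, 2019.
\bibitem{nechaev} V.~Nechaev. Complexity of a determinate algorithm for the discrete logarithm. \emph{Math. Notes} 55, 1994.
\bibitem{ps} R.~Peng, D.~Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014.
\bibitem{px} C.~Praeger, M.-Y.~Xu. A characterization of a class of symmetric graphs of twice prime valency. \emph{European J. Combin.} 10, 1989.
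\bibitem{pyber} L.~Pyber. Enumerating finite groups of given order. \emph{Ann. of Math.} 137, 1993.
\bibitem{rv} E.~Rozenman, S.~Vadhan. Derandomized squaring of graphs. RANDOM, 2005.
\bibitem{shanks} D.~Shanks. Class number, a theory of factorization, and genera. \emph{Proc. Sympos. Pure Math.} 20, 1971.
\bibitem{shoup} V.~Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT, 1997.
\bibitem{siegel} C.~L.~Siegel. Some remarks on discontinuous groups. \emph{Ann. of Math.} 46, 1945.
\bibitem{thurston} W.~Thurston. \emph{The Geometry and Topology of Three-Manifolds}, Chapter 13. Princeton lecture notes, 1980.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{zhandry} M.~Zhandry. To label, or not to label (in generic groups). CRYPTO, 2022.
\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

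\subsection{Proof of Theorem~\ref{th:lower}}

We may assume $Q<p$. Then no tensor has $p^2$ or more entries on any $T_\alpha$. We compare each run of the network with one reference run that does not depend on $\alpha$.

\paragraph{The symbolic torus.}
Let $\Lin$ be the additive group of polynomials of degree at most one over $\Z_p$ in an indeterminate $\xi$. Replacing $\Z_p$ by $\Lin$ and $\alpha$ by $\xi$ in the definition of $T_\alpha$ gives a $p\times p$ torus $\widetilde T$. Evaluation at $\alpha$ is a covering map $\pi_\alpha:\widetilde T\to T_\alpha$.

To treat all input representations at once, write the node sets as $B\times\Lin$ and $B\times\Z_p$, with $\pi_\alpha(b,\ell)=(b,\ell(\alpha))$. Here $|B|$ is $1$, $6$ or $12$ according to whether the nodes are vertices, faces or flags. Translations by $\Lin$, respectively $\Z_p$, act freely on nonempty tuples of nodes, and \emph{orbit} refers to these actions. The map $\pi_\alpha$ sends orbits onto orbits. We use the following fact repeatedly.
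\begin{quote}
$(*)$ Two distinct nodes of $\widetilde T$, or two distinct orbits of tuples, have the same image under $\pi_\alpha$ for at most one $\alpha$.
\end{quote}
For nodes, this holds because a nonzero element of $\Lin$ has at most one root. For orbits, take the representatives whose first polynomial is zero, and apply the statement for nodes at a position where they differ.

The \emph{reference run} applies the network to $\widetilde T$, with one change: when pooling a tensor of positive order down to order zero, it counts each orbit $p$ times instead of $p^2$ times. All tensors in all runs are invariant under translations.

Let $\widetilde\X$ be a tensor of the reference run and $\X$ its counterpart on $T_\alpha$. If their order is zero, we say they \emph{agree} when they are equal. Otherwise they agree when $\pi_\alpha$ induces a bijection between the orbits in their supports that preserves features and equality patterns. In that case $\X$ has size $p\|\widetilde\X\|$, where $\|\widetilde\X\|$ is the order of $\widetilde\X$ times its number of orbits. The input tensors agree for every $\alpha$, because $\pi_\alpha$ is a covering of simplicial complexes.

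\paragraph{One layer.}
Say that $\alpha$ \emph{survives} as long as all tensors computed so far agree. Let $q_i$ be the sum of $\|\widetilde\X\|$ over the inputs of layer $i$. We claim that this layer eliminates at most $q_i^2$ of the surviving values.

\emph{Map and reindex.} These preserve agreement.

\emph{Merge.} Discard each $\alpha$ for which two distinct orbits of the inputs have the same image. By $(*)$ there are at most $q_i^2$ such values, and the outputs agree for all others.

\emph{Pool.} If no index remains, the outputs agree by the definition of the reference run. Otherwise, project each input orbit to the remaining indices, and discard the at most $q_i^2$ values for which two distinct projections have the same image. Fix a tuple $x$ of remaining indices. Since translations act freely, each input orbit that projects to the orbit of $x$ contains exactly one extension of $x$. Thus, in both runs, the multiset at $x$ has one element for each such input orbit. The outputs therefore agree.

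\emph{Join with a shared index.} By freeness, in both runs the output orbits correspond bijectively to the pairs of input orbits with the same projection to the shared indices. Let the inputs have orders $k$ and $k'$, and consider a pair of input orbits in the reference run. If their projections differ, they acquire the same image for at most one $\alpha$. If their projections coincide, the equality pattern of the joined tuple changes for at most $kk'$ values of $\alpha$. Summing over pairs, we discard at most $\|\widetilde\X\|\,\|\widetilde\X'\|\le q_i^2$ values, and the outputs agree for all others.

\emph{Join without a shared index.} If one input is empty or has order zero, agreement is preserved. Otherwise the output on a surviving $T_\alpha$ would have at least $p^2$ entries, which we have excluded.

\paragraph{All layers.}
Let $j$ be the last layer before which some $\alpha$ still survives. On that torus $M_i\ge pq_i$ for every $i\le j$. The total number of eliminated values is therefore at most $\sum_{i\le j}q_i^2\le Q$. For every other $\alpha$, the global features equal those of the reference run. \qed

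\subsection{Proof of Corollary~\ref{cor:lower}}

Let $p$ be large, and suppose that $\sum_iM_i^2\le Qp^2$ for every draw and every $\alpha$. We show that $Q=\Omega(p)$. The three consequences then follow, since $C^2$, $CM$ and $LM^2$ are each at least $\sum_iM_i^2$.

\paragraph{Isomorphism type.}
An isomorphism $T_\alpha\to T_\beta$ lifts to an automorphism of the triangular grid. Its linear part is one of $12$ maps and sends $\Lambda_\alpha$ to $\Lambda_\beta$. Since $\Lambda_\beta$ determines $\beta$, each isomorphism type occurs at most $12$ times. By Theorem~\ref{th:lower}, each draw is correct for at most $Q+12$ values. Hence $Q+12\ge\frac23(p-5)$.

\paragraph{Diameter.}
We exhibit many tori of small diameter and many of large diameter.

A nonzero integer vector of maximum norm at most $\sqrt p/2$ lies in at most one $\Lambda_\alpha$, and only if its second coordinate is nonzero. Counting such vectors up to sign, at most $(p+\sqrt p)/2$ of the lattices contain one. For each other lattice, the successive minima in the maximum norm satisfy $\mu_1>\sqrt p/2$. Minkowski's second theorem gives $\mu_1\mu_2\le p$, so $\mu_2<2\sqrt p$. Every point of the plane is then within $(\mu_1+\mu_2)/2<2\sqrt p$ of the lattice. Thus at least $p/3$ tori have diameter at most $4\sqrt p$.

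Now let $r=\lfloor\sqrt p/(20\kappa)\rfloor$. There are at least $r^2/2$ coprime pairs $1\le x,y\le r$, and they give distinct residues $\alpha=x/y$ because $r^2<p$. Multiplication by $y$ turns the steps of $T_\alpha$ into $\pm y,\pm x,\pm(x+y)$. So $\diam T_\alpha\ge(p-1)/(4r)>4\kappa\sqrt p$ for at least $r^2/2-5$ tori.

Both classes have at least $cp$ members, where $c>0$ depends only on $\kappa$. No number is a valid answer for members of both. By Theorem~\ref{th:lower}, each draw is wrong on all but $Q$ members of one class, so its error rates on the two classes sum to at least $1-Q/(cp)$. The expectation of this sum is at most $2/3$, and therefore $Q\ge cp/3$. \qed

\subsection{Proof of Proposition~\ref{prop:butterfly}}\label{app:butterfly}

We use the wrapped butterfly graphs of \cite{px}. Fix $s\ge2$. A node of $W_m$ consists of a position $i\in\Z_m$ and an assignment of bits to the \emph{window} $\{i,\dots,i+s-1\}$. Nodes at consecutive positions are adjacent if they agree on the overlap of their windows. For $m\ge 8s$ this graph is $4$-regular and connected. Define $W_\infty$ in the same way with positions in $\Z$. Set $m=8s$, and compare $W_{2m}$ with two disjoint copies of $W_m$. Both have $n=16s2^s$ nodes.

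Call a nonempty tuple \emph{narrow} if its nodes lie in one component and their windows pairwise intersect. Rotating a component is an automorphism, and so is flipping the bit at one position throughout a component. A tuple that is not narrow therefore has at least $m4^s=n^2/(32s)$ images under automorphisms. Suppose that all layers are smaller than this on both inputs. By equivariance, every stored nonempty tuple is then narrow.

Because $m=8s$, a narrow tuple has a unique narrow lift to $W_\infty$ with the same bit strings and with first position zero. Call this lift its \emph{type}. The type determines the equality pattern, the adjacencies, and the types of all subtuples and reorderings. It also determines the number of narrow extensions of each type. Finally, each type occurs exactly $2m$ times in each input.

We claim that the global features coincide on the two inputs, and that in every other tensor the presence and the feature of a narrow tuple are given by the same function of its type on both inputs. This holds for the input tensors. The facts above show that maps, reindexing, merging and pooling preserve it. A join preserves it on narrow tuples, and by assumption produces no others. The claim follows by induction, and $s\le\log_2n$ completes the proof. \qed

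\section{Building Blocks}\label{app:blocks}

Set $\lambda=\lceil\log^4n\rceil$ and $\tau=80\lambda$. In this appendix a \emph{word} is an element of the free group on $d\le\lambda$ letters, and an \emph{action} assigns a permutation of a finite set to each letter. We write $uw$ for the image of $u$ under $w$, and $\Stab(u)$ for the group of words that fix $u$.

Each \emph{hash} below is a fresh random function, shared by all nodes. It maps strings of polynomial length to $O(\lambda)$ bits, and two given distinct strings collide with probability at most $e^{-3\lambda}$. Evaluating the string as a polynomial at a random point of a large finite field has these properties.

\subsection{Bundles}

A \emph{bundle} stores a family $(f_i)_{i\in I}$ of partial maps on $V$ as a matrix, with feature $\{i:uf_i=v\}$ at $(u,v)$ wherever this set is nonempty. It has at most $n|I|$ entries. The input matrix of a mesh is a bundle. A bundle of injective maps is inverted by transposition.

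Given bundles $(f_i)_{i\in I}$ and $(g_j)_{j\in J}$, any prescribed list of products $f_ig_j$ is obtained by a join, a pooling over the middle index, and a map that relabels the result. Similarly, each $u$ can collect the features of the nodes $uf_i$ by a join and a pooling. These operations take $O(1)$ layers, of size $O(n|I||J|)$ and $O(n|I|)$ respectively, and use tensors of order at most three.

\subsection{Shortcuts}

Given words $g_1,\dots,g_m$, a \emph{step} is a uniformly random member of the list that consists of the $g_i$, their inverses, and $2m$ copies of the empty word. Fix an action and identify words with permutation matrices. The expected step $P$ is symmetric and positive semidefinite. Let $W$ be the space of functions that sum to zero on each orbit of the action. The words have \emph{gap} at least $\theta$ if $I-P\succeq\theta I$ on $W$.

\begin{lemma}\label{lem:shortcuts}
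There is a random list of $256\lambda$ words, called \emph{shortcuts}, that has gap at least $1/16$ with probability at least $1-e^{-3\lambda}$ in each action on at most $n^2$ points. On at most $n$ nodes, its bundle is computed from the bundle of letters by $O(\log n)$ layers of size $n^{1+o(1)}$.
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \cite{tropp} in the following form. If $Z_j$ are independent positive semidefinite matrices of dimension $N$, with $Z_j\preceq bI$ and $\sum_j\mathbb EZ_j\succeq\mu I$, then $\sum_jZ_j\succeq(\mu/2)I$ except with probability $Ne^{-\mu/(8b)}$.

All matrices below are restricted to $W$. Put $\Delta=I-P$ and $E_w=(I-w)^\top(I-w)=2I-w-w^\top$, so that
\begin{equation}\label{eq:laplace}
\sum_{i=1}^mE_{g_i}=4m\Delta .
\end{equation}
Let $t=2^{\lceil\sqrt{\log n}\,\rceil}$, and start with the list that contains each letter $t$ times. Its gap is at least $\theta_0=1/(4dn^4)$. Indeed, a unit vector that sums to zero on an orbit of at most $n^2$ points takes two values that differ by at least $1/n$. Along a simple path between them, the squared differences sum to at least $n^{-4}$.

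\emph{One round.} Suppose that the list has length $m$ with $t\le m\le n$, and gap at least $\theta\ge\theta_0$. Let $w$ be a product of $t$ independent steps. If some index $i$ is used more than $\lambda$ times, replace $w$ by the empty word. This happens with probability at most $m(t/2m)^\lambda\le n2^{-\lambda}$. The new list consists of $m'=256\lambda^2m$ independent copies of $w$.

Define $S=\min(t\Delta,I)$ by applying the minimum to the eigenvalues, so that $S\succeq\theta_0I$. Since $1-(1-x)^t\ge(1-1/e)\min(tx,1)$ on $[0,1]$,
\[
\mathbb EE_w\succeq2(I-P^t)-4n2^{-\lambda}I\succeq S .
\]
For an upper bound, $\|(I-w)f\|$ is at most the sum of $\|(I-g)f\|$ over the steps $g$ of $w$. By Cauchy--Schwarz and \eqref{eq:laplace},
\[
\|(I-w)f\|^2\le t\lambda\sum_i\|(I-g_i)f\|^2=4m\lambda\,\langle f,t\Delta f\rangle .
\]
Write $f=f_1+f_2$, where $f_1$ is the component on the eigenvalues of $\Delta$ that are at most $1/t$. Apply the last bound to $f_1$, and $\|I-w\|\le2$ to $f_2$. This gives
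\[
\|(I-w)f\|^2\le8m\lambda\langle f_1,Sf_1\rangle+8\langle f_2,Sf_2\rangle\le8m\lambda\langle f,Sf\rangle .
\]
Now apply the Chernoff bound to the matrices $S^{-1/2}E_wS^{-1/2}$, with $b=8m\lambda$ and $\mu=m'$. Except with probability $n^2e^{-4\lambda}$, the sum of $E_w$ over the new list is at least $(m'/2)S$. By \eqref{eq:laplace}, the new gap is then at least $\min(t\theta,1)/8$.

\emph{Iteration.} After $r=O(\sqrt{\log n})$ rounds the gap is at least $1/8$. The list then has length $dt(256\lambda^2)^r=n^{o(1)}$, so the condition $m\le n$ holds throughout. Finally, sample $256\lambda$ members $g$ of this list independently. They satisfy $E_g\preceq4I$ and $\mathbb EE_g=4\Delta\succeq I/2$. By the Chernoff bound, the sample has gap at least $1/16$ except with probability $n^2e^{-4\lambda}$. The total failure probability is at most $(r+1)n^2e^{-4\lambda}\le e^{-3\lambda}$.

In each round, all new words are built together by $\log_2t$ products of bundles, each of which doubles the length of the subwords. Each bundle has $n^{o(1)}$ members, and $r\log_2t=O(\log n)$.
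\end{proof}

A \emph{route} is a product of $\tau$ independent steps for the list of shortcuts. Suppose that the gap is at least $1/16$ in an action on at most $n^2$ points. Then $P^\tau$ has norm at most $e^{-5\lambda}$ on $W$. Consequently:
\begin{itemize}
\item[(R1)] the image of any point under a route is within total variation distance $e^{-4\lambda}$ of the uniform distribution on its orbit;
\item[(R2)] any two points of an orbit are connected by $\tau$ steps.
\end{itemize}

\subsection{Spreading Features}

Let $c_0$ be a feature on the points of an action on a set $V$ with $|V|\le n$. To \emph{spread} it, let $c_{j+1}(v)$ be a hash of the list of values $c_j(vg)$ over all possible steps $g$, and put $c=c_\tau$. Given the shortcuts, this takes $\tO(1)$ layers of size $\tO(n)$.

\begin{lemma}\label{lem:spread}
Except with probability $e^{-2\lambda}$, the following holds for all $u,v\in V$: $c(u)=c(v)$ if and only if $c_0(uw)=c_0(vw)$ for every word $w$. The feature $c_0$ may depend on the shortcuts.
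\end{lemma}

\begin{proof}
The ``if'' direction holds for every draw, by induction on $j$. For the converse, suppose that the shortcuts have gap at least $1/16$ in the diagonal action on $V\times V$, and that no hash collides. This fails with probability at most $(1+\tau n^2)e^{-3\lambda}$. Then $c(u)=c(v)$ implies $c_0(uw)=c_0(vw)$ for every product $w$ of $\tau$ steps. By (R2), these pairs $(uw,vw)$ exhaust the orbit of $(u,v)$.
\end{proof}

\subsection{Probes}

A \emph{probe} consists of shortcuts and $\lceil6\lambda n/K^2\rceil$ batches of independent routes. Each batch has $2K$ routes $f_1,\dots,f_K,f'_1,\dots,f'_K$. For each batch, compute the bundles $(f_i)$ and $(f'_j)$ one step at a time, merge them, and pool the entries present in both over their second index. This gives each point $u$ a \emph{record} of $\tO(K)$ bits, which determines the set of collisions $\{(i,j):uf_i=uf'_j\}$. After each batch, hash the record together with the previous hash value. The final value is the \emph{fingerprint} $\sigma(u)$.

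For a fixed draw, $\sigma(u)$ depends only on the isomorphism type of the action with base point $u$. Given the shortcuts, a probe takes $\tO(n/K^2)$ layers of size $\tO(nK)$.

\begin{lemma}\label{lem:probe}
Consider transitive actions on sets $V$ and $V'$ of at most $n$ points.
\begin{itemize}
\item[(a)] If $u\in V$ and $u'\in V'$ have different stabilizers, then $\sigma(u)\ne\sigma(u')$ except with probability $e^{-\lambda}$.
\item[(b)] If $u,v\in V$, then some batch contains routes with $uf_i=vf'_j$, except with probability $e^{-\lambda}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By symmetry, assume $\Stab(u)\not\subseteq\Stab(u')$. Let $\Omega$ be the orbit of $(u,u')$ in $V\times V'$. All fibers of the projection $\Omega\to V$ have size
\[
q=[\Stab(u):\Stab(u)\cap\Stab(u')]\ge2 .
\]
The probe has $O(\lambda n)$ routes. By Lemma~\ref{lem:shortcuts} and (R1), we may treat the images of $(u,u')$ under them as independent and uniform in $\Omega$, at the price of an error $e^{-3\lambda}+O(\lambda n)e^{-4\lambda}$.

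In one batch, consider for each $(i,j)$ the event that $uf_i=uf'_j$ but $u'f_i\ne u'f'_j$. Its probability is
\[
\beta=\frac{q-1}{q|V|}\ge\frac1{2n},
\]
even conditionally on the image of $(u,u')$ under either one of the two routes. The $K^2$ events are therefore pairwise independent. If $Z$ counts those that occur, then
\[
\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{K^2\beta}{1+K^2\beta}\ge\frac{K^2}{3n},
\]
where the last step uses $K^2\le n$. So the records of $u$ and $u'$ differ in some batch, except with probability $e^{-2\lambda}$. The remaining hashes preserve this difference, except with probability $O(\lambda n)e^{-3\lambda}$. These errors sum to less than $e^{-\lambda}$.

(b) The same argument applies to the events $uf_i=vf'_j$. For independent uniform images in $V$, they are pairwise independent and have probability $1/|V|\ge1/n$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

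Fix a mesh $\Mesh$ and let $\G$ be its automorphism group. By transitivity, an automorphism that fixes one flag fixes all flags, so $\G$ acts freely on $V$. By equivariance, every tensor computed below is invariant under $\G$. We analyze each stage assuming that the earlier stages have succeeded.

\paragraph{Stage 1: orbits.}
Run a probe in the letters $s_1,\dots,s_d$, and spread $c_0(v)=(\sigma(v),a(v))$ to obtain a color $c(v)$. We claim that the color classes are the orbits of $\G$, except with probability $n^2e^{-\lambda}+e^{-2\lambda}$.

Flags in one orbit always have the same color. Conversely, let $c(u)=c(v)$. By Lemma~\ref{lem:spread}, $\sigma(u)=\sigma(v)$, and $a(uw)=a(vw)$ for every word $w$. By Lemma~\ref{lem:probe}(a), applied to all pairs of flags, $\Stab(u)=\Stab(v)$. Hence $uw\mapsto vw$ is a well-defined bijection. It commutes with each $s_l$ and preserves attributes, so it is an automorphism that sends $u$ to $v$.

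\paragraph{Stage 2: a Cayley graph.}
Find the least color by global pooling, and let $R$ be its class. We build a map $\rho:V\to R$, starting with the identity on $R$. In each of $\tau$ rounds, every flag $v$ at which $\rho$ is undefined looks for the first step $g$ such that $\rho(vg)$ is defined, and sets $\rho(v)=\rho(vg)$ if there is one. A round consists of a product of bundles, followed by $O(1)$ layers that select this entry. By (R2), $\rho$ ends up defined everywhere.

The map $\rho$ commutes with $\G$, which acts freely and transitively on every color class. Therefore $\rho$ maps each color class bijectively onto $R$, and
\begin{equation}\label{eq:coordinates}
v\mapsto(c(v),\rho(v))
\end{equation}
is a bijection from $V$ to $\{\text{colors}\}\times R$.

Draw $k=\lceil10\log^2n\rceil$ fresh routes $w_1,\dots,w_k$, and compute the maps $h_j:r\mapsto\rho(rw_j)$ on $R$. For the analysis, fix $r_0\in R$ and identify $\gamma\in\G$ with $\gamma(r_0)\in R$. Since $h_j$ commutes with $\G$, it is right multiplication by the element $\eta_j$ that corresponds to $\rho(r_0w_j)$. The fibers of $\rho$ have equal size. By (R1), the $\eta_j$ are thus independent and uniform in $\G$, up to an error $ke^{-4\lambda}$.

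A uniform element lies outside a given proper subgroup with probability at least $1/2$, and adjoining it then at least halves the index. Each $\eta_j$ therefore reduces the expectation of the index minus one by a factor of at least $4/3$. So $\eta_1,\dots,\eta_k$ generate $\G$, except with probability $n(3/4)^k+ke^{-4\lambda}$. In that case $(R;h_1,\dots,h_k)$ is a \emph{regular action}: a group acting on itself by right multiplication with $k$ marked generators.

If an earlier stage fails, some $h_j$ may not be injective. We therefore remove, for each $j$, all pairs of $h_j$ that share their endpoint with another pair of $h_j$. This changes nothing on success, and it makes the size bounds for bundles valid for every draw.

\paragraph{Stage 3: the group and the gluing.}
Run a fresh probe, with its own shortcuts, in the letters $h_1,\dots,h_k$ on $R$. All points of $R$ receive the same fingerprint $\sigma^*$.

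By Pyber's theorem \cite{pyber}, there are at most $\exp(O(\log^3m))$ groups of order $m$ up to isomorphism. Hence there are at most $n^{k+1}\exp(O(\log^3n))=\exp(O(\log^3n))$ regular actions with $k$ letters on at most $n$ points. Points of non-isomorphic transitive actions have different stabilizers. By Lemma~\ref{lem:probe}(a) and a union bound, $(R;h_1,\dots,h_k)$ is, up to isomorphism, the only one of these actions with fingerprint $\sigma^*$. This fails with probability at most $\exp(O(\log^3n)-\lambda)$.

In each batch of this probe, and for each $l\le d$, also compute the two bundles
\[
v\mapsto\rho(v)f_i\qquad\text{and}\qquad v\mapsto\rho(vs_l)f'_j .
\]
Merge and pool them, and let each flag $v$ keep the first batch and the first pair $(i,j)$ at which they meet. This names a word $\omega(v,l)=f_i(f'_j)^{-1}$ in $h_1,\dots,h_k$, with
\begin{equation}\label{eq:gluing}
\rho(vs_l)=\rho(v)\,\omega(v,l).
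\end{equation}
By Lemma~\ref{lem:probe}(b), all these words are found, except with probability $dne^{-\lambda}$. They are invariant under $\G$, so $\omega(v,l)$ depends only on $c(v)$ and $l$.

\paragraph{Read-out.}
Pool to obtain the global \emph{code}. It consists of $\sigma^*$ and the set of all tuples
\[
\bigl(c(v),\;a(v),\;l,\;c(vs_l),\;\text{the name of }\omega(v,l)\bigr).
\]
Given the draw, $\sigma^*$ determines $(R;h_1,\dots,h_k)$ up to isomorphism. In the coordinates \eqref{eq:coordinates}, the tuples and \eqref{eq:gluing} then determine every $s_l$ and every attribute. The code thus determines a colored copy of $\Mesh$.

A target is constant on the orbits of $\G$. Its value at $v$ is therefore its value in that copy at any flag of color $c(v)$, which is a function of the code and $c(v)$. We join the code with the colors and apply this function as the last layer.

\paragraph{Error and cost.}
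The failure probabilities sum to at most $n(3/4)^k+e^{-\lambda/2}\le e^{-\log^2n}$. The two lists of shortcuts take $O(\log n)$ layers of size $n^{1+o(1)}$. Everything else takes $\tO(n/K^2)$ layers of size $\tO(nK)$. The cost is $\tO(n^2/K)$, as claimed.

Before the read-out, the layers only sort, compare, hash, and look up letters of the drawn words. The bounds for bundles also bound the total number of labels they store. So the colors and the code can be computed in time $\tO(n^2/K)$. \qed

\section{Proof of Theorem~\ref{th:genus}}\label{app:genus}

Work with flags as in Example~\ref{ex:flags}. Compute node degrees by pooling, and append the degree of $x$ to the attribute $a$ of each flag $(x,y,z)$. Call two flags $u,u'$, possibly of different surfaces, \emph{similar} if $a(uw)=a(u'w)$ for every word $w$. Compute shortcuts and spread $a$. By Lemma~\ref{lem:spread}, the classes of the resulting coloring $c$ are the similarity classes, except with probability $e^{-2\lambda}$.

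\begin{lemma}\label{lem:cover}
Let $u,u'$ be similar flags of two simply connected triangulated surfaces without boundary. Then some attribute-preserving isomorphism sends $u$ to $u'$.
\end{lemma}

\begin{proof}
A surface is recovered from its flags by taking one triangle for each flag and gluing side $l$ of $v$ to side $l$ of $vs_l$. Apply this construction to the orbit of $(u,u')$ under the diagonal action. We obtain a connected surface that projects to both given surfaces, with possible branching only at corners.

The corners correspond to the cycles of $s_1s_2$, $s_1s_3$ and $s_2s_3$. At a flag $(x,y,z)$, these cycles have lengths $3$, $2$ and $\deg x$. By similarity the lengths are the same in both coordinates, so there is no branching. Both projections are therefore coverings, and simple connectivity makes them bijections. Composing one with the inverse of the other gives the isomorphism.
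\end{proof}

\paragraph{Genus zero.}
Pool the set of tuples $(c(v),a(v),c(vs_1),c(vs_2),c(vs_3))$. Each $s_l$ preserves similarity, so this set and the color $c(v)$ determine $a(vw)$ for every word $w$. By Lemma~\ref{lem:cover}, they determine the sphere together with the flag $v$, up to isomorphism. They therefore determine the target at $v$.

\paragraph{Genus at least two.}
Each $s_l$ maps similarity classes bijectively onto similarity classes, so all classes have the same size $q$. Apply Lemma~\ref{lem:cover} to the universal cover. Two of its flags lie in the same orbit of its attribute-preserving automorphism group $\Gamma$ exactly when their projections are similar. As $\Gamma$ acts freely on flags, the group of deck transformations has index $q$ in $\Gamma$.

The quotient by $\Gamma$ is thus a compact two-dimensional orbifold, possibly with mirror boundary, of Euler characteristic $(2-2g)/q$. By the Hurwitz--Siegel bound, the Euler characteristic of such an orbifold is at most $-1/84$ whenever it is negative \cite{siegel,thurston}. Hence $q\le168(g-1)$. Let $R$ be the class of least color. If it exceeds this bound, which requires a failure of spreading, mask it out.

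For all $r\in R$ in parallel, spread the feature that marks $r$, using tensors indexed by $R\times V$. By Lemma~\ref{lem:spread} and transitivity, each resulting coloring $c_r$ is injective, except with total probability $ne^{-2\lambda}$. Pooling the tuples $(c_r(v),a(v),c_r(vs_1),c_r(vs_2),c_r(vs_3))$ over $v$ gives each $r$ a labeled copy of the surface. Join this copy with $c_r(v)$, evaluate the target in it, and pool the identical answers over $r$.

In both cases there are $\tO(1)$ layers, of size $\tO((g+1)n)+n^{1+o(1)}$, and the error is below $e^{-\log^2n}$. \qed

\medskip
The marking step uses no property of surfaces. Applied to any mesh in which a single flag is marked in the input, it computes every target at cost $n^{1+o(1)}$.

\end{document}
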